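# A work–depth law for batch active search

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds of feedback does Bayesian active search need? We answer this question for priors given by a graphical model $G$, with no assumption on the strength or sign of the correlations. Any sequential policy making $T$ queries on average can be run in an average of $T/b+\operatorname{td}(G)$ batches of size $b$ with no loss of expected utility, where $\operatorname{td}$ is treedepth. For every graph we determine, up to a factor depending only on $b$, the budget beyond which batching always gives a linear speedup: it is the cost of binary search in $G$. Under a hard budget, small separators drive the adaptivity gap to one. For bounded treewidth and pools of polynomial size, we also give a polynomial-time policy that needs only $O(\log n)$ batches to come within a constant factor of the optimal sequential policy.

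## 1 Introduction

Active search queries points from a pool of size $n$ in order to find as many targets as possible within a budget $T$ [7]. Screening equipment tests $b$ points at once, so it matters how much is lost by batching. Jiang et al. [10] proved that the ratio between the optimal sequential and batch utilities, the *adaptivity gap*, can be $\Omega(b/\log T)$. Their instance hides the targets behind a tree of height $T/2$. Their experiments showed gaps that were linear in $b$ and decreasing in $T$, and they asked whether the decrease goes as $1/\log T$. On the computational side, no efficient policy with access only to posterior marginals achieves a constant approximation for all priors [11].

These results leave open which priors make batching cheap. Guarantees are known for independent arms, including under delayed feedback [8], and for adaptively submodular objectives [6]. Active search with correlated labels generally has neither structure. Krause and Guestrin [12] gave dynamic programs for value of information on chains, and proved that exact optimization is hard on polytrees. Brânzei et al. [2] studied rounds on general graphs for a different task, local search.

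Our starting point is an informal justification of the nonmyopic policy in [11]: a few well-placed observations might nearly separate the remaining points. We show that separation permits batching, and that on every graph the cost of separating points is the right measure of how sequential a search can be.

## 2 The cost of batching under Markov priors

The pool is the vertex set $\mathcal X$ of a graph $G$. Querying $x$ reveals a *readout* $s_x$ from a finite set, which determines the label $y_x\in\{0,1\}$. The model of [10] is the case $s_x=y_x$.

The prior is *Markov on $G$* if it is proportional to a product of nonnegative factors, each depending on the readouts of a clique. Given the readouts of any set $S$, even an adaptively chosen one, the components of $G-S$ are then independent. The law of each depends only on the readouts of its neighbors.

A policy with batch size $b$ may be randomized and queries at most $b$ new points per round. Let $\mathrm{OPT}_b(T)$ be the largest expected number of targets found in at most $T/b$ rounds.

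An *elimination forest* is formed by choosing a root in each component of $G$, deleting it, and recursing. Roots of the forest have depth one. Such a forest is a binary search strategy: if queries reveal which remaining component holds a hidden point $x$, then $x$ is found with $\operatorname{depth}(x)$ queries. Define the *treedepth* and the *search depth* by
$$\operatorname{td}(G)=\min_F\max_x \operatorname{depth}_F(x),\qquad \operatorname{sd}(G)=\max_\mu\min_F \mathbb E_{x\sim\mu}\operatorname{depth}_F(x),$$
where $\mu$ ranges over distributions on $\mathcal X$.

If $G$ has treewidth $w$, then for any set $A$ one can delete $w+1$ points and leave at most $|A|/2$ points of $A$ in each component [17]. Hence $\operatorname{sd}(G)\le\operatorname{td}(G)\le(w+1)(1+\log_2 n)$.

### 2.1 Expected budgets

**Theorem 1.** *Let the prior be Markov on $G$, and let $\pi$ be a sequential policy making $T$ queries in expectation. For every $b$, some policy with batch size $b$ finds at least as many targets as $\pi$ in expectation, and its expected number of rounds is at most*
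$$\frac Tb+\min\Bigl\{\operatorname{td}(G),\ 2\sqrt{T\operatorname{sd}(G)}\Bigr\}.$$

Given a forest and a posterior sampler, the policy uses $\pi$ as a black box. The next theorem is a converse for each individual graph.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every graph $G$ and every $b\ge2$, there are a Markov prior on $G$ with exactly one target and a number*
$$T\ge \frac{c\,\operatorname{sd}(G)}{b\log^2 b}$$
*such that a sequential policy always finds the target with at most $T$ queries in expectation, while every policy with batch size $b$ that finds it with probability at least $0.97$ takes at least $T/16$ rounds in expectation.*

By Theorem 1, a lossless speedup of $b/2$ is available whenever $T\ge4b^2\operatorname{sd}(G)$. So for each fixed $b>32$ and every graph, **the supremum of the expected budgets at which this speedup can fail is $\Theta(\operatorname{sd}(G))$**.

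### 2.2 Hard budgets

A hard budget couples parts of the pool even when their labels are independent. The next two theorems handle this, again for any Markov prior on $G$.

**Theorem 3.** *Let $T\ge3$. If every component of $G-S$ has at most $m$ points and treedepth at most $D$, then*
$$\mathrm{OPT}_b(T)\ge\Bigl(1-\frac{|S|+b(D+1)}{T}-4\sqrt{\frac{m\ln T}{T}}\Bigr)\mathrm{OPT}_1(T).$$

For bounded treewidth, the gap therefore tends to one when $b\log T=o(T)$ and $n\log T=o(T^2)$; see Section 7. For larger polynomial pools it remains bounded.

**Theorem 4.** *Let $G$ have treewidth at most $w$, with $w\ge1$. Put $k=w+1$ and $h=\lfloor\log_2n\rfloor+1$. Suppose that $T/b\ge4kh$ and that $T\ge256\,kh\ell\, n^{1/\ell}$ for a positive integer $\ell$. Then, for $0<\varepsilon<1$,*
$$\mathrm{OPT}_b(T)\ge\frac{\mathrm{OPT}_1(T)}{2(32\ell)^\ell},\qquad \mathrm{OPT}_b(5\ell T/\varepsilon)\ge(1-\varepsilon)\,\mathrm{OPT}_1(T).$$
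*If the factors are given explicitly and readouts take at most $q$ values, both bounds are attained up to an additive $\eta$ by randomized policies running in time $(nq)^{O(w)}\operatorname{poly}(1/\eta)$.*

For fixed $w$, $n\le T^a$ and large $T$, we may take $\ell=\lceil2a\rceil$. The approximation ratio then depends only on $a$.

## 3 Proof of Theorem 1

We describe the batch policy in a form that Section 5 will reuse. It first queries a fixed set $S$, which is empty for Theorem 1. It then works with an elimination forest of $G-S$.

**Definition 1.** A *task* consists of a full subtree $K$ whose proper ancestors have been queried, a random seed for $\pi$, and fictional readouts for all points outside $K$. Its *world* is the assignment that is real on $K$ and fictional elsewhere. The task runs $\pi$ in this world until $\pi$ asks for an unqueried point of $K$, called its *request*. If $\pi$ halts instead, the task is dropped.

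Each component of $G-S$ starts as a task with its own seed. Its fictional readouts are drawn independently from the posterior given $s_S$. There are two kinds of round.

- **Serve.** If there are at least $b$ tasks, query the requests of $b$ of them.
- **Split.** Otherwise query the root of every task, unless it is already known. Replace each task $K$ by one task for each child subtree $K'$. The new task inherits the seed and the fictional readouts. It extends the latter to $K\setminus K'$ by a fresh sample from the current posterior, which keeps the real value at every queried point.

For $x\notin S$, consider the last task containing $x$. Let $I_x$ indicate that $\pi$, run to completion with that task's seed and world, queries $x$.

**Lemma 1.** *(i) If $I_x=1$, then $x$ is queried. If $x$ is queried in a serving round, then $I_x=1$.*

*(ii) Condition on $s_S$, and take points in distinct components of $G-S$. The seed–world pairs of their last tasks are independent. Each is distributed as a fresh seed together with an independent posterior sample.*

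*Proof.* (i) The last task containing $x$ either splits at $x$ or is dropped. In the first case $x$ is queried. In the second, $\pi$ has halted without asking for any unqueried point of the task. Conversely, a request depends only on fictional or already queried values, and these persist in later worlds.

(ii) The statement holds for the initial tasks by the Markov property, and serving rounds change no world. In a splitting round, condition on everything the policy knows once the roots have been read. The child subtrees of all tasks are now independent, because all their outside neighbors have been queried. In each world that we follow, the split replaces some of these subtrees by independent copies with the same law. The joint law is therefore unchanged. □

*Proof of Theorem 1.* The world of a task containing $x$ has the real readout at $x$. By Lemma 1, the expected utility is at least $\sum_x\mathbb E[I_xy_x]$, which is the expected utility of $\pi$. The expected number of serving rounds is at most $\sum_x\mathbb E I_x/b=T/b$. Every splitting round moves all tasks one level down, so an optimal forest gives at most $\operatorname{td}(G)$ such rounds.

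For the other bound, let $\mu(x)=\Pr(\pi\text{ queries }x)/T$, and choose a forest whose average depth under $\mu$ is at most $\operatorname{sd}(G)$. Allow only $D=\lfloor\sqrt{T\operatorname{sd}(G)}\rfloor$ splitting rounds. Afterwards, serve requests even when there are fewer than $b$. Each such partial round serves a point of depth greater than $D$. By Markov's inequality, there are at most $T\operatorname{sd}(G)/(D+1)$ partial rounds in expectation. □

The scheduling argument is that of Brent [3]. The fictional readouts are a private version of the sampling oracle of Jiang et al. [10]. Restricting a policy to one of several independent parts is standard for Bayesian bandits [8].

## 4 Proof of Theorem 2

We find nested regions of $G$ that are expensive to cut. Each region receives a sequential puzzle whose solution names the next region. We then realize the construction as a Markov prior in such a way that inspecting the intermediate points gives little help.

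**Parameter settings.** Let $\delta=1/44$ and $W=22b$. Let $p$ be the least integer for which $\Gamma=2^{p-1}\ge8W$. Let $\mu$ attain $\operatorname{sd}(G)$. We may take $\mu$ rational, since it solves a finite game with integer payoffs.

### 4.1 Clusters

Call a connected set $K$ *$\gamma$-expanding* if, for every $S\subseteq K$, the heaviest component of $K-S$ has mass at least $\mu(K)-\gamma|S|$. The mass is zero if there is no component.

**Lemma 2.** *There is a laminar family of connected sets of positive mass, called clusters, with the following properties. Each cluster $K$ is $\gamma_K$-expanding. If $K'\subsetneq K$, then $\mu(K')\le\mu(K)/\Gamma$ and $\gamma_{K'}\le\gamma_K/\Gamma$. Finally, with $k_K=\mu(K)/\gamma_K$,*
$$\sum_K\mu(K)k_K\ge\frac{\operatorname{sd}(G)}{4p^2}.$$

*Proof.* For $i=0,1,2,\dots$, repeatedly delete a violating set from any current component that is not $2^{-i}$-expanding. Record the components of positive mass that remain after stage $i$, with $\gamma=2^{-i}$. Stage 0 deletes nothing, and every point of positive mass is eventually deleted.

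Let $x$ lie in a component $K$ recorded at stage $i$. During stage $i+1$, deleting $S$ from the component of $x$ reduces its mass by more than $2^{-i-1}|S|$. So at most $2k_K$ points are deleted from components containing $x$ during that stage. The deletions extend to an elimination forest, and therefore the recorded components satisfy $\operatorname{sd}(G)\le2\sum\mu(K)k_K$.

Classify the records by the residues modulo $p$ of the stage $i$ and of $j=\lfloor\log_2(1/\mu(K))\rfloor$. Keep a class carrying at least $1/p^2$ of the sum. Then discard any record containing a later kept record with the same $j$. Such nested records form chains, since their masses differ by a factor less than two. Along a chain, $\mu(K)k_K=\mu(K)^2/\gamma_K$ grows at each step by a factor at least $2^p/4\ge2$. At least half the sum survives, and the survivors have the required decay. □

Set $m_K=\lfloor k_K/(2W)\rfloor$ and $\tau_K=m_K+1$. Choose the cluster $K_0$ that maximizes
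$$T_0=\sum_{K\subseteq K_0}\frac{\mu(K)}{\mu(K_0)}\,\tau_K .$$
The maximal clusters are disjoint, so $T_0\ge\sum_K\mu(K)\tau_K\ge\operatorname{sd}(G)/(8Wp^2)$.

Discard everything outside $K_0$, giving those points constant readouts and negative labels. Rescale $\mu$ and the $\gamma_K$ together so that $\mu(K_0)=1$. The unique target is $v\sim\mu$. The variable $\tau=\sum_{K\ni v}\tau_K$ has mean $T_0$, and the choice of $K_0$ gives
$$\mathbb E\tau^2\le2\sum_K\tau_K\sum_{K'\subseteq K}\mu(K')\tau_{K'}\le2T_0^2.\tag{1}$$

Let $\mathcal B_K$ be the family of connected subsets of $K$ with mass greater than $\mu(K)/2$. Any two members intersect. Let $Z_K$ be a smallest set meeting all of them. Expansion gives $|Z_K|\ge k_K/2\ge Wm_K$.

For a set $S$ of queries, let $L_K(S)$ be the part of $K$ outside the component of $K-S$ of mass greater than $\mu(K)/2$. If there is no such component, let $L_K(S)=K$. This set grows with $S$, and
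$$\mu(L_K(S))\le2\gamma_K|S\cap K|,\qquad |Z_K\cap L_K(S)|\le|S\cap K|.\tag{2}$$
The first inequality follows from expansion. The second holds because $(Z_K\setminus L_K(S))\cup(S\cap K)$ also meets every member of $\mathcal B_K$.

### 4.2 The instance

The *children* of a cluster $K$ are its maximal proper subclusters, together with one *leaf* $\{x\}$ for each remaining point. Clusters and leaves are the *nodes* of a tree rooted at $K_0$. For a node $J$, write $\alpha_J=\mathbf 1\{v\in J\}$. We place the following *plain variables* at points of $G$, using independent randomness for each node.

- **Shares.** For each non-root node $J$, every point of $J$ holds one bit. These bits are uniform subject to having parity $\alpha_J$. The share of a leaf $\{x\}$ is the label $y_x$.
- **Pointers.** Each cluster $K$ has a table with $m_K$ rows and $W$ columns, whose entries sit at distinct points of $Z_K$. Each entry holds an independent uniform vector in $\mathbb Z_W^{m_K}$. The *correct* column of row 1 is 0. The correct column of row $j$ is the sum of the $j$th coordinates of the correct entries in all earlier rows.
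- **Keys.** Each table entry also holds an element of $\mathbb Z_{n+1}$, and one extra key sits at a fixed point of $K$. The keys are uniform subject to one constraint. The extra key and the keys of the correct entries sum to the index of the child containing $v$, or to 0 if $v\notin K$. Children are indexed from 1.

The *variables of $K$* are its pointers, its keys, its shares and the shares of its children. Generating $v$ from the root downward shows that the joint law is proportional to $\prod_K\varphi_K$. Here $\varphi_K$ is a nonnegative integer-valued function of the variables of $K$. We encode all variables in bits and make these factors local by the next lemma.

**Lemma 3.** *Let $K$ be connected, and let $\mathcal B$ be a nonempty family of pairwise intersecting connected subsets. Let $\varphi(z)$ be a nonnegative integer-valued function of bits located at points of $K$. There are auxiliary bits $a$ at points of $K$, and a product $\Phi(z,a)$ of vertex and edge factors, such that $\sum_a\Phi(z,a)$ is a positive constant times $\varphi(z)$. Moreover, for each $B\in\mathcal B$, the conditional law given $z$ of the auxiliary bits outside $B$ depends only on the bits of $z$ outside $B$.*

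*Proof.* Write $\varphi(z)=\#\{\omega:f(z,\omega)=1\}$, where $f$ is a circuit built from XOR gates, AND gates and constants. Represent each wire $u$ by bits $(u_B)_{B\in\mathcal B}$ with parity $u$. Every point of $B$ stores a copy of $u_B$, and edge factors force the copies to agree.

A point $x$ *deals* a bit that it holds by choosing a uniform representation of it and sending the $B$-part to $B$ along a path of copies. If $x\in B$, this path is trivial. The circuit is evaluated as follows.

- Each bit of $z$ is dealt by its location, and constants are dealt by any point.
- All parts of the bits of $\omega$ are unconstrained.
- XOR gates act on each part separately.
- For an AND gate with inputs $u,u'$ and each pair $(B,B')$, a point of $B\cap B'$ deals $u_Bu'_{B'}$. The results are added.
- All parts of the output are sent to one point, where a factor requires parity 1.

Every constraint is local. Each accepted pair $(z,\omega)$ has the same number of valid extensions, which proves the first claim.

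Now fix $B$ and an accepted pair. The auxiliary bits outside $B$ are determined by the parts with index other than $B$, the dealings made outside $B$, and the $B$-part of the output. We generate these gate by gate.

For a bit of $\omega$, or a dealing made inside $B$, the parts with index other than $B$ are fresh uniform bits. A dealer outside $B$ deals a constant, a bit of $z$ located outside $B$, or a product of two parts with indices other than $B$. The $B$-part of the output is fixed by the other parts. Thus only the bits of $z$ outside $B$ are needed. □

Apply Lemma 3 to each $\varphi_K$ with the family $\mathcal B_K$. Let $s_x$ consist of all bits stored at $x$. The prior proportional to $\prod_K\Phi_K$ is Markov on $G$, and it gives the plain variables their intended law.

**The sequential policy.** Starting at $K_0$, read the correct entries in order and then the extra key. This identifies the next child with at most $\tau_K$ queries. On reaching a leaf, query it. The expected cost is at most $T:=T_0+1\le2T_0$.

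### 4.3 Lower bound on the number of rounds

Let $S$ be the set queried so far. A variable of $K$ has *leaked* if it lies in $L_K(S)$. A cluster $K$ is *open* if $S\cap K\ne\emptyset$ and all its correct entries have leaked. A node is *exposed* if all its shares have leaked or its parent is open. The *ideal view* consists of the leaked pointers and the values $\alpha_J$ of the exposed nodes.

By Lemma 3, the law of $s_S$ given the plain variables depends only on the leaked ones. Leaked shares and keys are uniform unless they include all the variables of a constraint. Hence the law of $s_S$, given $v$ and all pointers, depends only on the ideal view.

The ideal view grows with $S$. So the conditional law of new readouts given old ones, being a ratio of two such laws, also depends only on the ideal view. A policy that is shown the ideal view after each round can therefore simulate the readouts itself. It suffices to analyze such policies.

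A cluster $K$ *falls* in the first round after which it is open or $|S\cap K|>\delta k_K$. Let $E_K$ be the union of the exposed nodes strictly below $K$. We claim that, before $K$ falls,
$$\mu(E_K)\le3\delta\,\mu(K).\tag{3}$$
Indeed, $E_K$ is covered by $L_K(S)$, the sets $L_{K'}(S)$ for $K'\subsetneq K$, and the open clusters $K'\subsetneq K$. By (2), an open $K'$ has $|S\cap K'|\ge\max(m_{K'},1)\ge k_{K'}/(4W)$. Each $K'$ therefore contributes mass at most $4W\gamma_{K'}|S\cap K'|$. Summing along the chain of clusters containing each query gives $\mu(E_K)\le(2+8W/\Gamma)\gamma_K|S\cap K|$, which implies (3).

Call $K$ *pending* in a round if, at the start of the round, $K$ has not fallen and every revealed $\alpha_J$ equals 1 exactly when $J$ is $K$ or an ancestor of $K$. Let $Q_K$ count the queries made in $K$ while it is pending. Let $R_K$ count the rounds containing such a query.

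**Lemma 4.** *If the target is found with probability at least $0.97$, then*
$$\mathbb E\sum_{K\ni v}\bigl(2R_K+Q_K/b\bigr)\ge T_0/2.$$

*Proof.* Fix $K$. Consider the run in which the policy sees the true pointers, but is told that $\alpha_J=1$ exactly for $K$ and its ancestors. Stop this run when $K$ falls. It does not depend on $v$. If $v\in K$, the real run makes the same queries up to and including the first round that places $v$ in $E_K$. By (3), the conditional probability that this happens before the falling round is at most $3\delta$.

We next bound the chance that this run opens $K$ quickly with at most $\delta k_K$ queries in $K$. Suppose $m_K\ge1$. For $j\ge2$, let $t_j$ be the round by which all correct entries of the earlier rows have leaked. Call row $j$ *free* if its correct entry has also leaked by round $t_j$, and $|S\cap K|\le\delta k_K$ at that time.

The batch of round $t_j$ is chosen while some earlier correct entry is unseen. The $j$th coordinate of that entry is uniform, even given the past and the correct columns of the earlier rows. So the correct column of row $j$ is uniform given the set of entries leaked by round $t_j$. By (2), the expected number of free rows is at most $\delta k_K/W\le4\delta m_K$. With probability at least $1-8\delta$, fewer than $m_K/2$ rows are free.

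On this event, suppose that $K$ opens with at most $\delta k_K$ queries in $K$. The correct entries of rows that are not free leak in distinct rounds, so at least $\tau_K/2$ rounds query $K$. This conclusion is immediate when $m_K=0$.

Finding $v$ exposes its leaf. Thus, given $v\in K$ and outside an event of probability $11\delta$, finding the target requires $K$ to fall while pending. Then either $R_K\ge\tau_K/2$, or else $R_K\ge1$ and $Q_K>\delta k_K\ge bm_K$. In both cases $2R_K+Q_K/b\ge\tau_K$.

Summing over $K$ and applying Cauchy–Schwarz with (1), the expectation in the lemma is at least
$$(1-11\delta)T_0-\mathbb E\bigl[\tau\,\mathbf 1\{\text{not found}\}\bigr]\ge\bigl(\tfrac34-\sqrt{0.06}\bigr)T_0\ge T_0/2.\qquad\square$$

**Lemma 5.** *If $R$ is the total number of rounds, then $\mathbb E\sum_{K\ni v}(2R_K+Q_K/b)\le4\,\mathbb ER$.*

*Proof.* In each round, the largest pending cluster containing $v$ contributes at most 3 to the sum. Let $N$ count the pairs $(x,K)$ in which $K$ is any other pending cluster containing $v$, and $x\in K$ is queried in that round. The sum is at most $3R+3N$.

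Fix a query $x$. Condition on the seed, the pointers and the preceding view. Let $K^+$ be the largest pending cluster containing $x$; if there is none, $x$ contributes nothing. The posterior of $v$ is $\mu$ conditioned on the points consistent with the revealed $\alpha_J$. These points include $K^+\setminus E_{K^+}$, which has mass at least $\mu(K^+)/2$ by (3). The expected contribution of $x$ to $N$ is therefore at most
$$\sum_{K:\ x\in K\subsetneq K^+}\frac{2\mu(K)}{\mu(K^+)}\le\frac4\Gamma .$$
Hence $\mathbb EN\le4b\,\mathbb ER/\Gamma\le\mathbb ER/44$. □

*Proof of Theorem 2.* Lemmas 4 and 5 give $\mathbb ER\ge T_0/8\ge T/16$. Also $T\ge\operatorname{sd}(G)/(8Wp^2)$, with $W=22b$ and $p=O(\log b)$. □

Lemma 2 draws on recursive sparse cuts, as used by Räcke [15] and by Charikar and Chatziafratis [4]. The second inequality in (2) is a standard argument about brambles [16]. Lemma 3 lays out the multiparty protocol of Maurer [13] on a graph, in the spirit of the private circuits of Ishai et al. [9].

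## 5 Proof of Theorem 3

We may assume that the claimed factor is positive. Set
$$\delta=2\sqrt{m\ln T/T},\qquad \rho=1-\delta-\frac{|S|+b(D+1)+m}{T}.$$
Then $\delta<1/2$ and $m/T\le\delta/2$, so $\rho>0$.

Apply the policy of Section 3 to an optimal sequential $\pi$, but keep each initial task independently with probability $\rho$. For a component $K$ of $G-S$, put $N_K=\sum_{x\in K}I_x$ and $U_K=\sum_{x\in K}I_xy_x$. Both are zero if $K$ was not kept. The full run takes at most $|S|/b+1+D+\sum_KN_K/b$ rounds. Since $N_K\le m$, it fits the budget whenever $\sum_{K'\ne K}N_{K'}\le(\rho+\delta)T$ for some $K$.

Condition on $s_S$. As $\pi$ makes at most $T$ queries in every world, $\sum_K\mathbb EN_K\le\rho T$. Put $\theta=\delta/2$ and $\lambda=(e^\theta-1)/m$, so that $e^{\theta N_K/m}\le1+\lambda N_K$ by convexity. Each term in the expansion of the following product involves at most one point from each component, so Lemma 1(ii) gives
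$$\mathbb E\Bigl[U_K\prod_{K'\ne K}(1+\lambda N_{K'})\Bigr]=\mathbb EU_K\prod_{K'\ne K}(1+\lambda\,\mathbb EN_{K'})\le e^{\lambda\rho T}\,\mathbb EU_K.$$
Using $e^\theta-1\le\theta+\theta^2$, we obtain
$$\mathbb E\bigl[U_K\mathbf 1\{\text{the run exceeds the budget}\}\bigr]\le e^{(\theta^2-\theta\delta)T/m}\,\mathbb EU_K=\mathbb EU_K/T.$$

Stop the policy when the budget is exhausted. All targets in $S$ are collected, so its expected utility is at least $\rho(1-1/T)\mathrm{OPT}_1(T)$. The theorem follows from $1/T\le m/T\le\delta/2$. □

## 6 Proof of Theorem 4

The difficulty is that most of the utility may come from rare runs that exceed the budget. We control the cost conditional on finding any given target. Put $\Lambda=n^{1/\ell}$.

A *region* is either the initial pool, or a connected set of unqueried points that has at most $6k$ outside neighbors, all queried. The readouts of these neighbors are part of its description.

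Suppose that at most $k$ points of a region $K$ have since been queried. Apply the separator property of Section 2 twice: once to $K$, and once to the set of at most $7k$ neighbors and queried points. This gives a *halving cut* of at most $2k$ points of $K$. Each remaining component has size at most $|K|/2$ and at most $3.5k+2k$ neighbors, so it is a region.

Repeating halving cuts until all pieces have size at most $|K|/\Lambda$ gives a *fine cut*. The pieces with size in $(2^j,2^{j+1}]\cdot|K|/\Lambda$ are disjoint, so at most $2\Lambda$ pieces are cut. A fine cut thus has at most $4k\Lambda\le T/(64h\ell)$ points. Neither cut depends on its own readouts.

**Definition 2.** A *plan* for a region makes up to $k$ adaptive queries and may then stop. If it has made $k$ queries, it may instead query the halving cut and take one of two actions.

- A *light release* assigns plans to the resulting regions, with total expected cost at most $T/(16h)$.
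- A *heavy release* first queries the fine cut. It then assigns plans to the resulting regions, with total expected cost at most $4T$.

Cost means the number of queries. These two *caps* are conditional on everything known at the release. The assigned plans use fresh randomness.

**Lemma 6.** *Some plan for $\mathcal X$ has expected utility at least $\mathrm{OPT}_1(T)$.*

*Proof.* We prove the following by induction on $|K|$. Let $|K|\le\Lambda^j$ with $0\le j\le\ell$. Let $\pi$ be a policy in $K$ that makes at most $T$ queries, and $c$ on average. Then some plan has at least the expected utility of $\pi$, and expected cost at most $(3+j/\ell)c$.

Follow $\pi$ for $k$ queries, stopping if it stops. Otherwise query the halving cut, charging its cost to these $k$ queries. Let $c'$ be the conditional expected number of new queries that $\pi$ would still make.

At a release, give each resulting region the policy that continues $\pi$ with posterior samples in place of the readouts outside that region. By the Markov property, this preserves the expected cost and utility inside the region. Convert these policies to plans by induction.

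If $c'\le T/(64h)$, make a light release. Its expected cost is at most $(3+j/\ell)c'\le T/(16h)$. Otherwise make a heavy release. The fine cut costs at most $c'/\ell$, and the induction applies with $j-1$, which is nonnegative because $|K|\ge k\ge2$. The cap $4T$ holds because $\pi$ never exceeds $T$ queries. □

**Lemma 7.** *With probability at least $1-\eta/n$, in time $(nq)^{O(w)}\operatorname{poly}(1/\eta)$, we can compute a plan that exceeds each cap by at most 1 and has expected utility at least $\mathrm{OPT}_1(T)-\eta$.*

*Proof.* There are $(nq)^{O(w)}$ regions. Inference and sampling take time $(nq)^{O(w)}$ on a tree decomposition.

Let $V(K,\lambda)$ be the optimal expected value of utility minus $\lambda$ times cost over plans for $K$. It is $n$-Lipschitz in $\lambda$ and vanishes for $\lambda\ge1$. At a release into regions $K_i$ with cap $B$, every allowed continuation has value at most
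$$\min_{\nu\ge\lambda}\Bigl[(\nu-\lambda)B+\sum_iV(K_i,\nu)\Bigr].\tag{4}$$

Process regions in order of increasing size. For each region and each $\lambda$ in a grid of spacing $\xi$ in $[0,1]$, we store a plan. We estimate its expected utility and cost within $\xi$ by simulation. Let $e(K)$ bound the shortfall of the stored plans for $K$ from $V(K,\lambda)$.

At a release, the new plan solves a linear program. For each $K_i$ it chooses a mixture of the stored plans and the empty plan, maximizing estimated value subject to estimated cost at most $B$. By duality, the optimum is (4) with each $V(K_i,\nu)$ replaced by the best estimated value among these plans. The true value therefore falls short of (4) by at most $\sum_i(e(K_i)+O(n\xi))$. The true cost is at most $B+n\xi$.

The decisions before the release are optimized by backward induction over $(nq)^{O(w)}$ histories. The value of a heavy release is estimated within $\xi$ by sampling the readouts of its fine cut. The released regions are disjoint and at most half as large as $K$, so induction gives $e(K)=O(n\xi|K|(1+\log|K|))$.

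Take $\xi$ to be a small multiple of $\eta/n^3$. By Hoeffding's inequality and a union bound, the stated time suffices for all estimates. The plan stored for $(\mathcal X,0)$ has the required utility by Lemma 6. □

*Proof of Theorem 4.* Take the plan of Lemma 6 or Lemma 7. At each heavy release, keep each resulting region independently with probability $\rho$. The regions containing a given point $x$ form a chain of length at most $h$, with at most $\ell$ heavy releases. So at least a $\rho^\ell$ fraction of the expected utility remains.

Condition on the observed readouts and the random choices along this chain. These determine whether $x$ is found as a target. The chain itself makes at most $3kh+4k\Lambda\ell$ queries. Every other region that it releases is independent of the chain's later observations, so the caps still bound the expected costs of those regions. The conditional expected total cost is at most
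$$3kh+4k\Lambda\ell+h\Bigl(\frac{T}{16h}+1\Bigr)+\rho\ell(4T+1)\le\frac T8+4\rho\ell T.\tag{5}$$

A sequence of dependent queries has length at most $(k+2)h\le T/(2b)$. In each round, make any $b$ available queries, or all of them if there are fewer. A partial round shortens the longest remaining dependent sequence. Hence a run of cost $C$ finishes within $(C+T/2)/b$ rounds.

With $\rho=1/(32\ell)$, the bound (5) is $T/4$. Conditional on finding the target $x$, the run fits budget $T$ with probability at least $1/2$ by Markov's inequality. Summing over $x$ proves the first bound. With $\rho=1$, the run fits budget $5\ell T/\varepsilon$ with conditional probability at least $1-\varepsilon$, which proves the second. For the computed plan, rescale $\eta$ to absorb the failure probability in Lemma 7. □

The dynamic program extends the decomposition of chains at observed points used by Krause and Guestrin [12].

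## 7 More Results

### 7.1 How the gap decreases with the budget

We return to the question of Jiang et al. [10] about the rate $1/\log T$. Write $\Delta=1-\mathrm{OPT}_b(T)/\mathrm{OPT}_1(T)$.

**Corollary 1.** *Let $n\ge T$, and let the prior be Markov on $G$.*

*(a) If $G$ has treewidth $w\ge1$, then $\Delta=O\bigl(bw\log T/T+(wn\log T/T^2)^{1/3}\bigr)$.*

*(b) Fix $d\ge2$. If $n=O(T)$ and every $N$-point subgraph has a balanced separator of size $O(N^{1-1/d})$, then $\Delta=O\bigl((b/T)^{1/d}+(\log T/T)^{1/(d+2)}\bigr)$.*

*Proof.* Apply Theorem 3, obtaining $S$ by recursive separation. In (a), $|S|=O(wn/m)$ and $D=O(w\log 2m)$; choose $m$ to balance $|S|/T$ against the square root. In (b), $|S|=O(nm^{-1/d})$ and $D=O(m^{1-1/d})$; take $m$ of order $\min\{T/b,(T/\log T)^{d/(d+2)}\}$. □

In (a) the bound is linear in $b$ with a slope that decreases in $T$, which is the form observed in [10]. Part (b) covers planar graphs, and nearest-neighbor graphs in $\mathbb R^d$ with a fixed number of neighbors [14]. Its exponent $1/d$ is optimal, and without geometry the rate $1/\log T$ does appear as a lower bound.

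**Proposition 1.** *For all sufficiently large $b$ and infinitely many $T$, there are Markov priors with $n=O(T)$, bounded degree and bounded readouts such that $\Delta=\Omega(1/\log T)$. For each fixed $d\ge2$, there are also such priors satisfying the hypothesis of Corollary 1(b) with $\Delta=\Omega((b/T)^{1/d})$.*

*Proof.* Let $H$ be a directed acyclic graph of bounded degree on $T$ nodes, with an independent uniform bit on each edge. Each node has one point for every possible assignment to its incoming bits. The point with the true assignment is a target. Every point's readout shows its label and the outgoing bits of its node. Joining points at equal or adjacent nodes makes this prior Markov. Querying in topological order gives $\mathrm{OPT}_1(T)=T$.

For a batch policy, call a node *blind* if it is first queried in a round before which some parent had not been queried. Its first query is then negative with probability at least $1/2$. The shortfall from $T$ is at least the number of negative queries, and also at least the number of unqueried nodes.

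Deleting the blind and unqueried nodes leaves no directed path with more than $T/b$ nodes, since the rounds of first queries increase along such a path. If every deletion with this effect requires $e$ nodes, then $\Delta\ge e/(3T)$.

For the first claim, Erdős et al. [5] give acyclic graphs with $O(M)$ nodes and $O(M\log M)$ edges in which a path of $M$ nodes survives any $M$ deletions. Following the degree reduction of Alwen et al. [1], replace each node by a directed path. The path has one node per incoming edge, then $\lceil\log M\rceil$ further nodes, then one node per outgoing edge. The result has degree at most 3 and $T=\Theta(M\log M)$ nodes. A path of length $\Omega(T)$ survives any $M$ deletions, so $e=\Omega(T/\log T)$ for large $b$.

For the second claim, take the $d$-dimensional grid. Orient direction $d$ upward. Orient direction $j<d$ upward exactly where $x_{j+1}$ is even. This orientation is acyclic. Tile the grid by cubes of side $r$, a multiple of 4.

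A *$j$-sweep* travels $r/2$ steps in direction $j$. For $j\ge2$, each step leaving an even $x_j$ may be replaced by a detour: an upward $(j-1)$-sweep, the step, and a downward $(j-1)$-sweep. With all detours taken, a $d$-sweep contains $(r/2)^{d-1}$ different 1-sweeps.

Start a $d$-sweep at a uniform point of $[0,r/2)^d$ with even coordinates, and omit every detour whose two lines are not both free of deleted nodes. A given 1-sweep survives if at most $2d$ specified lines are intact. Each of these lines is uniform among $(r/4)^{d-1}$ parallel lines. So a path of length $\Omega(r^d)$ survives unless the cube contains $\Omega(r^{d-1})$ deletions. Taking $r$ to be a large multiple of $(T/b)^{1/d}$ gives $e=\Omega(T/r)$. □

### 7.2 Scope

Theorems 1, 3 and 4 hold in the binary-label model of [10]. The lower bounds use readouts that carry more than the label, and in Theorem 2 the readout alphabet is very large. We do not know the threshold for each graph when readouts are binary. We also do not know whether the constant in Theorem 4 can be replaced by $1+o(1)$ for all polynomial pools.

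All our upper bounds require that the variables of the graphical model can be queried. They do not cover latent variables, or the $k$-NN predictor used in the experiments of [10].
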